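# Optimal Semi-Private Empirical Risk Minimization on I.I.D. Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semi-differentially private (semi-DP) algorithm protects $n_{\rm priv}$ of its $n$ training records and uses the rest freely. For convex Lipschitz losses, two naïve baselines are known to be essentially optimal: discard the private records, or protect all of them. This was proved for the *training* loss on worst-case data and for the *test* loss on i.i.d. data. We ask: *1. What is the optimal training loss on i.i.d. data? 2. Can it be attained without knowing the data distribution?*

For a known distribution and dimension $d\le n_{\rm priv}\le n/2$, the optimal excess training loss is, up to a logarithmic factor,
$$\min\Big\{\frac{n_{\rm priv}}{n^{3/2}},\ \sqrt{\frac{n_{\rm priv}}{n}}\cdot\frac{\sqrt d}{n\varepsilon}\Big\}.$$
This can be polynomially smaller than the error of both baselines. For an unknown distribution, a pure semi-DP algorithm attains the same rate up to a factor $\mathrm{poly}(d,\log n)$. In sufficiently high dimension the optimal rate changes to $\Theta(\sqrt{n_{\rm priv}}/n)$.

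## 1 Introduction

Suppose most users of a system share their records, while some opt out and ask for differential privacy (DP). Lowy, Li, Huang and Razaviyayn (2024) studied how well one can then optimize a convex Lipschitz loss. They compared semi-DP algorithms with two *naïve baselines*: *throw-away*, which ignores the private records, and *full DP*, which protects every record.

For empirical risk minimization (ERM) under pure DP, the better baseline attains the optimal rate $\min\{n_{\rm priv}/n,\ d/(n\varepsilon)\}$. For stochastic convex optimization (SCO) under approximate DP, the better baseline is again optimal up to logarithms (see also Ullah et al., 2024).

Lowy et al. observed that their ERM rate can exceed their SCO rate. The reason is that the two results use different models. The SCO data are i.i.d., whereas the ERM data are arbitrary.

This leaves a natural case open. Those authors motivate semi-DP ERM by smart grids and wireless networks, where the aim is to serve the users who are actually present. The training loss is then the objective of interest, yet the users still come from a population, often a well-studied one.

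> **Question 1.** What is the optimal excess training loss of a semi-DP algorithm on i.i.d. data? Do the naïve baselines attain it?

**Contribution 1: Optimal rates on i.i.d. data.** The baselines are not optimal. Public records reduce the error of full DP by the factor $\sqrt{n_{\rm priv}/n}$, and the resulting rate is tight (Theorem 1). For example, let $d$ and $\varepsilon$ be constant and $n_{\rm priv}=\sqrt n$. Both baselines have error $\Omega(1/n)$, while the optimal error is $\widetilde\Theta(n^{-5/4})$.

We also find the rate, up to constants, in high dimension (Theorem 4).

| Data | Algorithms | Excess training loss |
|---|---|---|
| worst case (Lowy et al.) | pure semi-DP | $\min\{n_{\rm priv}/n,\ d/(n\varepsilon)\}$ |
| i.i.d., $d\le n_{\rm priv}$ | throw-away | $n_{\rm priv}/n^{3/2}$ |
| i.i.d. | full DP | $\min\{1/\sqrt n,\ \sqrt d/(n\varepsilon)\}$ |
| i.i.d., $d\le n_{\rm priv}$ | semi-DP | $\min\{n_{\rm priv}/n^{3/2},\ \sqrt{n_{\rm priv}/n}\cdot\sqrt d/(n\varepsilon)\}$ |
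| i.i.d., $d\gtrsim n^3\log n/n_{\rm priv}$ | semi-DP | $\sqrt{n_{\rm priv}}/n$ |

*Table 1. Optimal rates up to logarithms, for $n_{\rm priv}\le n/2$. The i.i.d. rows are for approximate DP and a known distribution.*

The algorithm behind Theorem 1 computes a posterior mean, so it uses the distribution.

> **Question 2.** Can the public records take the place of the distribution?

**Contribution 2: A distribution-free algorithm.** They can, at a cost polynomial in $d$ and $\log n$ (Theorem 3). This algorithm satisfies pure semi-DP. In fixed dimension it is minimax optimal up to logarithms, so the separation in the example needs no side information.

### 1.1 Techniques and Challenges

A heuristic explains the rate. Take $f(w,x)=-wx$ on $[-1,1]$, with centered records of variance $p$. An error $r$ in estimating the private sum matters only when the total sum is within about $r$ of zero. This has probability about $r/\sqrt{np}$, so the summed loss increases by about $r^2/\sqrt{np}$. We can achieve $r\approx\min\{\sqrt{n_{\rm priv}p},1/\varepsilon\}$, and the worst $p$ gives the claimed rate.

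**Lower bounds:** For Theorem 1 we use sparse records and a correlation argument. For Theorem 4 we build a multiscale domain on which fitting the public records forces a loss on unseen records.

**Algorithms:** A general convex loss may have near-ties in many directions and at many scales. We avoid estimating their probabilities by using symmetry.

We cut the public data into blocks of size $n_{\rm priv}$ and have every block report noisy gradients, although only one block needs privacy. Given the reports, the blocks are independent. The unreported part of each block therefore has small correlation with the empirical minimizer. We then replace the private losses by the posterior mean of their linearization, and use the public losses exactly.

When the distribution is unknown, we compute this posterior over subsets of the public data. Its accuracy follows from a multiplicative concentration bound for U-statistics of large order (Lemma 7).

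### 1.2 Preliminaries and Notation

Let $\mathcal W\subset\mathbb R^d$ be compact and convex, with Euclidean diameter at most $D$. Each loss $f(\cdot,x)$ is convex and $L$-Lipschitz on $\mathcal W$. The data set $X=(X_{\rm priv},X_{\rm pub})$ has $n$ records, and $\widehat F_X=\frac1n\sum_{x\in X}f(\cdot,x)$.

An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-DP* if $\Pr[\mathcal A(X)\in E]\le e^\varepsilon\Pr[\mathcal A(X')\in E]+\delta$ for all events $E$ and all $X,X'$ that differ in one record. It is *$(\varepsilon,\delta)$-semi-DP* if this holds whenever the differing record is private. Privacy is always required for worst-case inputs.

Unless stated otherwise,
$$0<\varepsilon\le1,\qquad 0\le\delta\le10^{-4}n^{-2},\qquad 1\le n_{\rm priv}\le n/2.$$
We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$.

### 1.3 Roadmap

Section 2 states the results and the algorithm. Section 3 lists what remains open. Appendix A discusses related work, and Appendix B contains all proofs.

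## 2 Optimal Semi-DP Training Loss on I.I.D. Data

Let $\mathrm{err}(\mathcal A,f,P)=\mathbb E_{X\sim P^n,\mathcal A}[\widehat F_X(\mathcal A(X))-\min_{\mathcal W}\widehat F_X]$. Define
$$\mathcal R=\sup_f\inf_{\mathcal A}\sup_P\mathrm{err}(\mathcal A,f,P),\qquad 
\mathcal R^{\rm known}=\sup_f\sup_P\inf_{\mathcal A}\mathrm{err}(\mathcal A,f,P).$$
The infima range over $(\varepsilon,\delta)$-semi-DP algorithms, and the supremum over $f$ includes its domain. Clearly $\mathcal R^{\rm known}\le\mathcal R$. Put
$$\Phi=\frac{LD}{n}\sqrt{\frac{n_{\rm priv}}n}\,\min\Big\{\sqrt{n_{\rm priv}},\frac{\sqrt d}{\varepsilon}\Big\}.$$

### 2.1 Optimal Rates for a Known Distribution

**Theorem 1.** *If $d\le n_{\rm priv}$ and $\delta>0$, then*
$$\Phi\lesssim\mathcal R^{\rm known}\lesssim\sqrt{\log(1/\delta)}\;\Phi.$$
*The lower bound holds for every $d$ and every $1\le n_{\rm priv}\le n$, and also for $\delta=0$.*

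The lower bound also applies to the baselines. Letting $\varepsilon\to0$ shows that every throw-away algorithm has error $\Omega(LD\,n_{\rm priv}/n^{3/2})$. Taking $n_{\rm priv}=n$ shows that every fully DP algorithm has error $\Omega(LD\min\{1/\sqrt n,\sqrt d/(n\varepsilon)\})$. Up to the logarithm, both are therefore suboptimal throughout the range $d/\varepsilon^2\ll n_{\rm priv}\ll n$.

The first term of the rate is attained by a lightly regularized throw-away algorithm.

**Proposition 2.** *For every $d$, regularized ERM on $X_{\rm pub}$, with a parameter that does not depend on $P$, satisfies*
$$\mathrm{err}\lesssim\frac{LD}{n}\sqrt{\frac{n_{\rm priv}}n}\Big(\sqrt{n_{\rm priv}}+\sqrt{\min\{d\log n,\ n\}}\Big).$$

The second term is attained by Algorithm 1 with $Q=P^{n_{\rm priv}}$. Appendix B specifies the noise, the queries and the weights.

> **Algorithm 1: Semi-DP ERM by Posterior Imputation**
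>
> **Input:** rounds $T$, noise density $\nu$, parameter $\lambda\ge0$, and a distribution $Q$ on blocks of $n_{\rm priv}$ records.
>
> 1. Let $M=\lfloor n/n_{\rm priv}\rfloor$ and $X_1=X_{\rm priv}$. Split $X_{\rm pub}$ into blocks $X_2,\dots,X_M$ of size $n_{\rm priv}$ and a remainder $X_0$.
> 2. For $t=1,\dots,T$, choose $v_t\in\mathcal W$ as a function of $Y_1,\dots,Y_{t-1}$. With independent $\xi_{b,t}\sim\nu$, set
> $$Y_{b,t}=\sum_{x\in X_b}\nabla f(v_t,x)+\xi_{b,t},\qquad Y_t=\sum_{b=0}^MY_{b,t}.$$
> 3. Choose a probability vector $(\alpha_t)$ as a function of $Y_1,\dots,Y_T$. For a block $A$, define
> $$g(A)=\sum_t\alpha_t\sum_{x\in A}\nabla f(v_t,x),\qquad \phi(A)=\prod_t\nu\Big(Y_{1,t}-\sum_{x\in A}\nabla f(v_t,x)\Big).$$
> 4. Set $\hat g=\mathbb E_{A\sim Q}[g(A)\phi(A)]\,/\,\mathbb E_{A\sim Q}[\phi(A)]$.
> 5. **Output** a minimizer over $\mathcal W$ of $\sum_{x\in X_{\rm pub}}f(w,x)+\langle\hat g,w\rangle+\frac\lambda2\|w\|^2$.

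### 2.2 A Distribution-Free Algorithm

We now let $Q$ be uniform on the $n_{\rm priv}$-element subsets of the public data.

**Theorem 3.** *Even for $\delta=0$,*
$$\mathcal R\lesssim LD\sqrt{\frac{n_{\rm priv}}n}\cdot\frac{(d\log n)^4}{n\varepsilon}.$$

Together with Theorem 1 and Proposition 2, this gives $\mathcal R=\widetilde\Theta(\Phi)$ whenever $d$ is polylogarithmic in $n$. Proposition 2 gives the same conclusion when $\varepsilon^2n_{\rm priv}\le d\le n_{\rm priv}$.

### 2.3 Optimal Rates in High Dimension

Theorem 1 needs some restriction on $d$.

**Theorem 4.** *There is an absolute constant $C$ such that, if $d\ge Cn^3\log n/n_{\rm priv}$, then both $\mathcal R$ and $\mathcal R^{\rm known}$ are $\Theta(LD\sqrt{n_{\rm priv}}/n)$.*

## 3 Conclusion

On i.i.d. data, combining public and private records gives a polynomial improvement in training loss over both baselines, for the whole class of convex Lipschitz losses. Three problems remain open.

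- For an unknown distribution, our upper and lower bounds can differ by a polynomial in $d$.
- The rate is undetermined for dimensions between those of Theorems 1 and 4.
- We have no efficient implementation of step 4 of Algorithm 1.

# Appendix

## A Related Work

**Semi-DP optimization.** The model is due to Beimel et al. (2013) and Alon et al. (2019). The closest works are Lowy et al. (2024) and Ullah et al. (2024), which treat worst-case ERM and i.i.d. SCO. Ganesh et al. (2023) exhibit a particular problem on which combining the two kinds of data helps. We know of no earlier rates for the semi-DP training loss on i.i.d. data.

**Ingredients of the upper bounds.**
- Noisy gradient descent across separately protected blocks appears in Lowy and Razaviyayn (2023). Independence given the transcript is the rectangle property from communication complexity.
- Denoising a DP release by a posterior mean is standard (see Balle and Wang, 2018).
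- Splitting a loss into an affine part and a nonnegative remainder, and bounding the remainder multiplicatively, follows Carmon et al. (2024). We combine this with stability (Bousquet and Elisseeff, 2002).
- The weights $\alpha_t$ form an accuracy certificate in the sense of Nemirovski et al. (2010).

**Ingredients of the lower bounds.** The correlation bound in Theorem 1 is of the type used by Dwork et al. (2015). Theorem 4 builds on the overfitting examples of Shalev-Shwartz et al. (2009) and Feldman (2016). Burla and Livni (2026) show that approximate ERMs can also overfit, in lower dimension than ours. The new element here is the multiscale domain, which gives the sharp trade-off (7).

## B Proofs

Write $k=n_{\rm priv}$, $m=n-k$ and $q=k/n$. Rescale and translate so that $L=D=1$ and $0\in\mathcal W$. Extend each loss to a convex $1$-Lipschitz function on $\mathbb R^d$, and fix a measurable choice of subgradients.

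Let $G_A=\sum_{x\in A}f(\cdot,x)$, $G=G_X$, $G_{\rm pub}=G_{X_{\rm pub}}$ and $F=\mathbb E_{x\sim P}f(\cdot,x)$. For an output $w$, we bound
$$R=\mathbb E[G(w)-\min G]=n\cdot\mathrm{err}.$$

Put $\eta=n^{-3}$ and $H=d\log(3/\eta)$. Fix an $\eta$-net $\mathcal N\subset\mathcal W$ of size at most $e^H$. Define
$$B(w,v;x)=f(w,x)-f(v,x)-\langle\nabla f(v,x),w-v\rangle.$$
This takes values in $[0,2]$ and is $2$-Lipschitz in $w$.

We often use the following consequence of DP. If $O,O'$ are the outputs on adjacent inputs and $0\le h\le a$, then $\mathbb Eh(O)\le e^\varepsilon\mathbb Eh(O')+a\delta$.

### B.1 Two Lemmas

**Lemma 5.** *Let $S=(x_1,\dots,x_m)\sim P^m$. Let $(w,v)\in\mathcal W^2$ depend arbitrarily on $S$, with $v$ in a fixed set of at most $e^H$ points. Let $x\sim P$ be independent of all of these, and put $\widehat B=\mathbb E\sum_iB(w,v;x_i)$.*

*(a) For every $\theta>0$,*
$$m\,\mathbb E\min\{B(w,v;x),\theta\}\le2\widehat B+4\theta H+6m\eta.$$

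*(b) Suppose $w$ minimizes $G_S+\langle\hat g,\cdot\rangle+\frac\lambda2\|\cdot\|^2$, where $\lambda>0$ and $(\hat g,v)$ is $(\varepsilon,\delta)$-DP in $S$. Then*
$$m\,\mathbb EB(w,v;x)\le5\widehat B+16H/\lambda+6m\eta+2m\delta.$$

*Proof.* (a) For a fixed function $h$ with values in $[0,1]$, the inequality $e^{-h}\le1-h/2$ gives
$$\mathbb E\exp\Big(\frac m2\mathbb E_Ph-\sum_ih(x_i)\Big)\le1.$$
Apply this to the at most $e^{2H}$ functions $h=\min\{B(w',v';\cdot)/\theta,1\}$ with $w'\in\mathcal N$. By Jensen's inequality, the expected maximum of the exponent is at most $2H$. Rounding $w$ to $\mathcal N$ changes each value of $B$ by at most $2\eta$, and (a) follows.

(b) Let $S^i$ be $S$ with $x_i$ replaced by $x$. Let $w^i$ be the minimizer for $S^i$ with the *same* $\hat g$. Strong convexity gives $\|w-w^i\|\le2/\lambda$. Since $B\ge0$,
$$B(w,v;x)\le\min\{B(w,v;x),4/\lambda\}+B(w^i,v;x).$$
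Given $(S,x)$, the last term is a function of $(\hat g,v)$ with values in $[0,2]$. By privacy, we may compare it with its value when $(\hat g,v)$ is generated from $S^i$. Exchanging the names of $x$ and $x_i$ then gives
$$\mathbb EB(w^i,v;x)\le e\,\mathbb EB(w,v;x_i)+2\delta.$$
Sum over $i$ and apply (a). ∎

For Algorithm 1, let $Z=(Y_{b,t})_{b,t}$ be the transcript and let $\bar g=\mathbb E[g(X_1)\mid Z]$.

**Lemma 6.** *Suppose $q\le1/30$, every $v_t$ lies in $\mathcal N$, and $Z$ is $(\varepsilon,\delta)$-DP in all $n$ records. Suppose that, for some $s\ge1$,*
$$\mathbb E\Big\|\sum_t\alpha_t\xi_{1,t}\Big\|^2\le s^2,\qquad 
\mathbb E\max_{u\in\mathcal W}\sum_t\alpha_t\langle\nabla G(v_t),v_t-u\rangle\le s\sqrt M.\tag{1}$$
*Then Algorithm 1 is $(\varepsilon,\delta)$-semi-DP in both of the following cases.*

*(a) If $Q=P^k$ and $\lambda=\sqrt{qH}$, then $R\lesssim\sqrt q\,(s+\sqrt H)$.*

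*(b) If $Q$ depends only on $X_{\rm pub}$ and $\lambda=0$, then $R\lesssim\sqrt q\,s+qH+\mathbb E\|\hat g-\bar g\|$.*

*Proof.* **Privacy:** The output $w$ is a function of $(Z,X_{\rm pub})$.

**Excess risk:** The density of $Z$ given $X$ is
$$\prod_b\prod_t\nu\big(Y_{b,t}-\nabla G_{X_b}(v_t)\big),$$
and each $v_t$ is a function of $Z$. Hence the blocks are independent given $Z$, and the posterior of $X_1$ is proportional to $\phi\,dP^k$. In particular, $\hat g=\bar g$ in case (a).

Let $\hat w$ be the minimizer of $G$ of least norm. Put
$$r_b=g(X_b)-\mathbb E[g(X_b)\mid Z],\qquad B_A(u)=\sum_{x\in A}\sum_t\alpha_tB(u,v_t;x).$$
Up to a term that does not depend on $u$, we have $G_{X_1}(u)=\langle g(X_1),u\rangle+B_{X_1}(u)$. The optimality of $w$ and the inequality $B_{X_1}(\hat w)\ge0$ give
$$G(w)-G(\hat w)\le\frac\lambda2+\|\hat g-\bar g\|+\langle r_1,w-\hat w\rangle+B_{X_1}(w).\tag{2}$$

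*The linear term.* Given $Z$, the vector $r_1$ is a centered function of $X_1$, while $w$ is a function of the other blocks. So $\mathbb E\langle r_1,w\rangle=0$.

The vector $g(X_1)+\sum_t\alpha_t\xi_{1,t}$ is a function of $Z$, so $\mathbb E\|r_1\|^2\le s^2$. Steps 2 and 3 treat blocks $1,\dots,M$ symmetrically in choosing $v_t$ and $\alpha_t$, and $\hat w$ is symmetric in these blocks too. The $r_b$ are conditionally independent and centered. Therefore
$$|\mathbb E\langle r_1,\hat w\rangle|=\frac1M\Big|\mathbb E\Big\langle\sum_{b=1}^Mr_b,\hat w\Big\rangle\Big|\le\frac{s}{\sqrt M}.\tag{3}$$

*The remainder.* Let $v=v_t$, with $t$ drawn from $(\alpha_t)$. The pair $(w,v)$ is DP in the private records. Replacing each private record in turn by a fresh sample gives
$$\mathbb EB_{X_1}(w)\le e\,k\,\mathbb EB(w,v;x)+2k\delta,$$
where $x\sim P$ is independent of everything else. Also,
$$B_{X_{\rm pub}}(w)\le B_X(w)=G(w)-\sum_t\alpha_tG(v_t)+\sum_t\alpha_t\langle\nabla G(v_t),v_t-w\rangle.$$
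Thus Lemma 5 applies to $S=X_{\rm pub}$ with $\widehat B\le R+s\sqrt M$.

In case (a), $\hat g$ is a function of $Z$, so we use Lemma 5(b) and set $\theta=4/\lambda$. In case (b), we use Lemma 5(a) with $\theta=2$. Since $5ek/m\le1/2$, both cases give
$$\mathbb EB_{X_1}(w)\le R/2+C\big(qs\sqrt M+q\theta H+k\eta+k\delta\big).$$
Insert this and (3) into (2). The claims follow from $1/(2q)\le M\le1/q$ and $k(\eta+\delta)\le\sqrt q$. ∎

### B.2 Proof of Proposition 2

Let $w$ minimize $G_{\rm pub}+\frac\lambda2\|\cdot\|^2$, and put $\gamma=\mathbb E[F(w)-G_{\rm pub}(w)/m]$.

The function $G/n$ is the average of $G_A/m$ over the $m$-element subsets $A$ of $X$. Hence $\mathbb E\min G_{\rm pub}/m\le\mathbb E\min G/n$. Since $\mathbb EG(w)=\frac nm\mathbb EG_{\rm pub}(w)+k\gamma$, we obtain
$$R\le\lambda+k\gamma.$$
Replacing one record moves $w$ by at most $2/\lambda$, so $\gamma\le2/\lambda$. Taking $\lambda=\sqrt k$ gives $R\lesssim\sqrt k=\sqrt{qn}$.

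For the other bound, let $w^*$ minimize $F$. The subdifferential of $F$ is the expectation of the subdifferentials of the losses (Bertsekas, 1973). So we may choose the subgradients at $w^*$ such that $\langle\mathbb E\nabla f(w^*,x),u-w^*\rangle\ge0$ for all $u\in\mathcal W$.

Let $\Delta=\nabla G_{\rm pub}(w^*)-\mathbb E\nabla G_{\rm pub}(w^*)$, so that $\mathbb E\|\Delta\|\le\sqrt m$. Then
$$\sum_{x\in X_{\rm pub}}B(w,w^*;x)\le\lambda/2+\|\Delta\|,\qquad m\gamma\le\mathbb E\|\Delta\|+m\,\mathbb EB(w,w^*;x),$$
where $x$ is a fresh sample in the last term. Lemma 5(b), with $\hat g=0$ and $v=w^*$, gives $m\gamma\lesssim\sqrt m+\lambda+H/\lambda$. Taking $\lambda=\sqrt{qH}$ yields $R\lesssim\sqrt{qk}+\sqrt{qH}$. ∎

### B.3 Proof of Theorem 1

**Lower bound:** Here $1\le k\le n$. Set
$$\kappa=\min\{k,\max\{1,10^{-4}d/\varepsilon^2\}\},\qquad p=\kappa/k,\qquad a=16\sqrt{np},\qquad \varrho=8\sqrt\kappa\le a/2.$$
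With probability $p$, a record is uniform on $\{\pm d^{-1/2}\}^d$. Otherwise it is zero. On the unit ball, let
$$f(w,x)=\frac a{2n}\|w\|^2-\langle w,x\rangle.$$
This instance has $L\le17$ and $D=2$, so rescaling changes only constants.

Let $S_{\rm pub}$ and $S$ be the sums of the public and private records. With probability at least $63/64$ we have $\|S_{\rm pub}\|\le a/2$. Fix public data with this property.

Let $y$ be the projection of $aw-S_{\rm pub}$ onto the ball of radius $\varrho$. It is DP in the private data. When $\|S\|\le\varrho$, the unconstrained minimizer of $G$ is feasible, and
$$G(w)-\min G=\frac{\|aw-S_{\rm pub}-S\|^2}{2a}\ge\frac{\|y-S\|^2}{2a}.$$
Since $\kappa/a=\sqrt{q\kappa}/16$, it suffices to prove
$$\mathbb E\big[\|y-S\|^2\,\mathbf 1\{\|S\|\le\varrho\}\big]\gtrsim\kappa.\tag{4}$$

*Case 1: $d/\varepsilon^2<10^4$.* Then $\kappa=1$. With probability at least $1/e$, exactly one private record is nonzero. Its value is equally likely to be $u$ or $-u$, and the two resulting data sets are adjacent. The open unit balls around $u$ and $-u$ are disjoint. By privacy, the two probabilities that $\|y-S\|\ge1$ sum to at least $e^{-\varepsilon}(1-\delta)$. This proves (4).

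*Case 2: $d/\varepsilon^2\ge10^4$.* Condition on private record $i$ being nonzero, and call its value $u$. Let $y^0$ be the output when this record is replaced by zero, so $y^0$ is independent of $u$. Apply privacy to the positive and negative parts of $\langle y,u\rangle$:
$$\mathbb E\langle y,u\rangle\le\sinh(\varepsilon)\,\mathbb E|\langle y^0,u\rangle|+2\varrho\delta\le2\varrho\,(\varepsilon/\sqrt d+\delta).$$
Summing over $i$ gives $\mathbb E\langle y,S\rangle\le16\kappa^{3/2}(\varepsilon/\sqrt d+\delta)\le\kappa/4$. As $\mathbb E\|S\|^2=\kappa$, we get $\mathbb E\|y-S\|^2\ge\kappa/2$.

Moreover, $\mathbb E\|S\|^4\le\kappa+3\kappa^2\le4\kappa^2$. So the event $\|S\|>\varrho$ contributes at most $4\,\mathbb E\|S\|^4/\varrho^2\le\kappa/4$. This proves (4).

**Upper bound:** For $d\le k$, Proposition 2 gives $R\lesssim\sqrt{qk\log n}$. It remains to achieve $R\lesssim\sqrt{qd\log(1/\delta)}/\varepsilon$.

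Take $T=n^2$, $\sigma=4\sqrt{\log(1/\delta)}/\varepsilon$ and $\nu=N(0,T\sigma^2I)$. In each round, one record changes one block gradient by at most $2$. By the Gaussian mechanism and composition bounds of Bun and Steinke (2016), $Z$ is $\rho$-zCDP with $\rho=2/\sigma^2$. It is therefore $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP, and hence $(\varepsilon,\delta)$-DP.

Run projected gradient descent: $u_1=0$ and $u_{t+1}=\Pi_{\mathcal W}(u_t-\beta Y_t)$. Let $v_t$ be a nearest point of $\mathcal N$ to $u_t$, and let $\alpha_t=1/T$. The usual telescoping gives, for all $u\in\mathcal W$,
$$\sum_t\langle Y_t,u_t-u\rangle\le\frac1{2\beta}+\frac\beta2\sum_t\|Y_t\|^2.$$
We have $\mathbb E\|Y_t\|^2\le n^2+(M+1)T\sigma^2d$. The total noise $\xi_t=\sum_b\xi_{b,t}$ satisfies
$$\mathbb E\langle\xi_t,u_t\rangle=0,\qquad \mathbb E\Big\|\frac1T\sum_t\xi_t\Big\|^2=(M+1)\sigma^2d.$$
For the best fixed $\beta$, the second expectation in (1) is thus at most $n\eta+2\sqrt{1+(M+1)\sigma^2d}$. So (1) holds with $s=O(\sigma\sqrt d)$.

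If $q\le1/30$, apply Lemma 6(a), noting that $H\lesssim d\log(1/\delta)$. If $q>1/30$, output $\sum_t\alpha_tv_t$ instead. Convexity and (1) then give $R\le s\sqrt M\lesssim s\sqrt q$. ∎

### B.4 Proof of Theorem 3

We first show that averaging over subsets estimates even a very small likelihood with small relative error.

**Lemma 7.** *Let $\psi:\mathcal X^k\to(0,1]$ be symmetric, and suppose that replacing one argument changes $\psi$ by a factor of at most $6$. Let $\rho=k/m\le1/112$ and $V\ge\log(m+1)$, and assume $\mathbb E_{P^k}\psi\ge e^{-V}$. Let $\hat\psi$ be the average of $\psi$ over the $k$-element subsets of $m$ i.i.d. samples. Then*
$$\Pr\big[\,|\log(\hat\psi/\mathbb E\psi)|>60\sqrt\rho\,V\big]\le2e^{-V}.$$

*Proof.* Put $\Gamma=\log((m+1)/\hat\psi)\ge0$. For a fixed sample, draw a $k$-element index set $I$ with probability proportional to $\psi$. Let $\pi_i=\Pr[i\in I]$.

Counting the swaps that remove $i$ gives $(m-k)\pi_i\le6k(1-\pi_i)$, so $\pi_i\le7\rho$.

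Since $\psi\le1$, the KL divergence of $I$ from a uniform $k$-element set is at most $-\log\hat\psi$. Also, $\Pr[\mathrm{Bin}(m,\rho)=k]\ge1/(m+1)$. So the divergence of $I$ from the product $\mathrm{Bernoulli}(\rho)$ law is at most $\Gamma$. That divergence is at least the sum of the marginal divergences, and $\mathrm{kl}(a\|b)\ge(a-b)^2/(2\max\{a,b\})$. Hence
$$\sum_i(\pi_i-\rho)^2\le14\rho\,\Gamma.$$

The average of $\psi$ over the subsets that avoid $i$ is $\hat\psi_i=\hat\psi(1-\pi_i)/(1-\rho)$. It does not depend on sample $i$. With $\Gamma_i=\log((m+1)/\hat\psi_i)$ and $a=56\rho\le1/2$, we get
$$|\Gamma-\Gamma_i|\le2|\pi_i-\rho|\le12\rho,\qquad\sum_i(\Gamma-\Gamma_i)^2\le a\Gamma.$$

The modified log-Sobolev inequality (Boucheron et al., 2013, Theorem 6.6) states that, for every real $\beta$,
$$\mathrm{Ent}(e^{\beta\Gamma})\le\sum_i\mathbb E\big[e^{\beta\Gamma}\varphi(-\beta(\Gamma-\Gamma_i))\big],\qquad\varphi(u)=e^u-u-1.$$
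Let $\Lambda(\beta)=\log\mathbb Ee^{\beta\Gamma}$. Since $\varphi(u)\le u^2$ on $[-1,1]$, we obtain $(\Lambda/\beta)'\le a\Lambda'$ for $0<|\beta|\le1/(2a)$. Integrating from $0$ in either direction gives
$$\Lambda(\beta)\le\frac{\beta\,\mathbb E\Gamma}{1-a\beta}.\tag{5}$$

Let $\Gamma_*=-\Lambda(-1)=\log((m+1)/\mathbb E\psi)\le2V$. Jensen's inequality and (5) at $\beta=-1$ give
$$\Gamma_*\le\mathbb E\Gamma\le(1+a)\Gamma_*\le3V.$$
At $\beta=\pm1/(2\sqrt a)$, inequality (5) gives $\log\mathbb Ee^{\beta(\Gamma-\mathbb E\Gamma)}\le3V/2$. By Markov's inequality, $|\Gamma-\mathbb E\Gamma|\le5\sqrt a\,V$ except with probability $2e^{-V}$. In that case $|\Gamma-\Gamma_*|\le7\sqrt a\,V\le60\sqrt\rho\,V$. ∎

*Proof of Theorem 3.* We show that $R\lesssim\sqrt q\,H^4/\varepsilon$. Bassily et al. (2014) give an $\varepsilon$-DP algorithm with $R\lesssim d/\varepsilon$ on every data set. So we may assume $\sqrt q\,H^2\le c$ for a sufficiently small absolute constant $c$. In particular, $k/m\le1/112$ and $H^2\le c\sqrt n$.

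**Step 1: The protocol.** Take $T=\lceil3H\rceil$ and $\nu(\xi)\propto\exp(-\varepsilon\|\xi\|/(2T))$. Each round is $(\varepsilon/T)$-DP, so $Z$ is $\varepsilon$-DP.

Let $K_1=\mathcal W$. In round $t$, let $u_t$ be the centroid of $K_t$, let $v_t$ be a nearest point of $\mathcal N$ to $u_t$, and set
$$K_{t+1}=\{u\in K_t:\langle Y_t,u_t-u\rangle\ge0\}.$$
Volumes are taken in the affine hull of $\mathcal W$. A hyperplane through the centroid leaves at most a fraction $1-1/e$ of the volume on either side (Grünbaum, 1960). Thus $\mathrm{vol}\,K_{T+1}<\eta^d\,\mathrm{vol}\,\mathcal W$ almost surely.

For every $u\in\mathcal W$, some point of $(1-\eta)u+\eta\mathcal W$ has therefore been cut off. This implies $\min_t\langle Y_t,u_t-u\rangle\le\eta\max_t\|Y_t\|$. By the minimax theorem, we can choose $(\alpha_t)$ so that
$$\max_{u\in\mathcal W}\sum_t\alpha_t\langle Y_t,u_t-u\rangle\le\eta\max_t\|Y_t\|.$$
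The maximum in (1) is then at most $2n\eta+2\max_t\|\sum_b\xi_{b,t}\|$. Since $\mathbb E\|\xi_{b,t}\|^2=d(d+1)(2T/\varepsilon)^2$, condition (1) holds with $s=O(dT^{3/2}/\varepsilon)$.

Let $Q$ be uniform on the $k$-element subsets of $X_{\rm pub}$. By Lemma 6(b), it remains to show
$$\mathbb E\|\hat g-\bar g\|\lesssim\sqrt q\,H^4/\varepsilon.\tag{6}$$

**Step 2: A bound uniform over transcripts.** For $z=(v_t,y_t)_{t\le T}$ and a block $A$, put
$$\zeta_t(A)=\frac\varepsilon{2T}\big(y_t-\nabla G_A(v_t)\big),\qquad U_z(A)=\sum_t\|\zeta_t(A)\|.$$
Let $\mathcal F_z$ consist of $e^{-U_z}$ and the $2dT$ functions $(1+(\pm\zeta_{t,j})_+)\,e^{-U_z}$, where $j$ indexes coordinates. Each of these takes values in $[e^{-U_z},1]$. Each changes by a factor of at most $2e<6$ when one record is replaced.

Let $V=C_0H^2$. Form a grid of values of $z$ by taking each $v_t$ in $\mathcal N$ and each $\varepsilon y_t/(2T)$ in an $(\eta/T)$-net of the ball of radius $k+V$. We choose $c$ after $C_0$ so that $V\le n$. The families $\mathcal F_z$ over the grid then contain $e^{O(H^2)}$ functions in total, with a constant independent of $C_0$. For large $C_0$ this number is at most $e^{V/4}$.

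The following statements hold together, except with probability at most $4e^{-V/7}\le n^{-3}$.

1. The realized $z=(v_t,Y_{1,t})_t$ has $U_z(X_1)\le V/3$. This is because $U_z(X_1)$ has the $\mathrm{Gamma}(dT,1)$ law.
2. Every grid point $z'$ with $\mathbb E_{P^k}e^{-U_{z'}}<e^{-V}$ has $U_{z'}(X_1)>V/2$. This follows from Markov's inequality and a union bound.
3. For every other grid point $z'$, all functions in $\mathcal F_{z'}$ satisfy the estimate of Lemma 7 on $X_{\rm pub}$.

By statement 1, the realized $z$ has a neighbor $z'$ on the grid for which the logarithms of corresponding functions differ by at most $2\eta$. By statement 2, this neighbor is covered by statement 3. Hence
$$|\log(\hat\psi/\mathbb E_{P^k}\psi)|\le\tau\quad\text{for all }\psi\in\mathcal F_z,$$
where $\tau=O(\sqrt q\,H^2)\le1$.

**Step 3: The posterior mean.** The likelihood $\phi$ is proportional to $e^{-U_z}$. On the event of Step 2, the plug-in and true posterior means of each $1+(\pm\zeta_{t,j})_+$ therefore agree within a factor $e^{2\tau}$. So the two means of $\zeta_t$ differ in norm by
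$$O\big(\tau(\sqrt d+\mathbb E[\|\zeta_t(X_1)\|\mid Z])\big).$$
We have $g(A)=\sum_t\alpha_t\big(Y_{1,t}-\frac{2T}\varepsilon\zeta_t(A)\big)$, and $\|\hat g-\bar g\|\le2k$ always. Therefore
$$\mathbb E\|\hat g-\bar g\|\lesssim\frac{T\tau}\varepsilon\Big(\sqrt d+\mathbb E\max_t\|\zeta_t(X_1)\|\Big)+kn^{-3}.$$
Each $\|\zeta_t(X_1)\|$ is $\mathrm{Gamma}(d,1)$, so the expected maximum is $O(d+\log T)=O(H)$. This proves (6). ∎

### B.5 Proof of Theorem 4

**Lower bound:** Let $P$ be uniform on $\mathcal X=[n^2]$. For $0\le\ell\le\log_2(n/k)$, put $j_\ell=2^\ell k$ and $p_\ell=1/(8j_\ell)$.

For $J\subset\mathcal X$ with $|J|\le n$, let $A_J^\ell$ be a random set that contains each element outside $J$ independently with probability $p_\ell$. Define unit vectors, with coordinates indexed by the subsets $A$ of $\mathcal X$, by
$$a_J^\ell(A)=\sqrt{\Pr[A_J^\ell=A]},\qquad u^\ell_{x,S}(A)=\sqrt{\Pr[A_S^\ell\cup\{x\}=A]}.$$
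Place different levels $\ell$ in orthogonal spaces, and let $w_J=\frac14\sum_\ell2^{-\ell/4}a_J^\ell$. Then $\|w_J\|^2<0.22$. Factoring the inner product over the elements of $\mathcal X$ gives
$$\langle u^\ell_{x,S},w_J\rangle=\tfrac14\,2^{-\ell/4}\sqrt{p_\ell}\;\mathbf 1\{x\notin J\}\,(1-p_\ell)^{|(S\triangle J)\setminus\{x\}|/2}\ \ge0.$$

Fix $S$ with $|S|=m$. Let $\omega$ be the measure $\sum_{x\in S}\delta_x+kP$, which has total mass $n$. Assign $J$ to class $\ell$ if $j_\ell\le|S\setminus J|+k<2j_\ell$.

Suppose $J$ is in class $\ell$. Since $|J|\le n$, we have $|J\setminus S|\le|S\setminus J|+k$, and so $|S\triangle J|\le4j_\ell$. For $x\notin J$, the inner product above is thus at least $2^{-\ell/4}/(16\sqrt{j_\ell})$. Also, $\omega(\mathcal X\setminus J)\ge j_\ell/2$. Hence
$$\int\langle u^\ell_{x,S},w_J\rangle\,d\omega(x)\ge2^{\ell/4}\sqrt k/32.$$
Since $\sum_\ell2^{-\ell/4}<7$, every convex combination $w$ of the $w_J$ gives weight at least $2^{-\ell/4}/7$ to some class $\ell$. All other terms are nonnegative, so for this $\ell$,
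$$\int\langle u^\ell_{x,S},w\rangle\,d\omega(x)\ge\sqrt k/224.$$

There are $e^{O(n\log n)}$ vectors $w_J$ and $u^\ell_{x,S}$. Let $\tau=\sqrt k/(1000n)$. By the Johnson–Lindenstrauss lemma, some linear map into dimension $O(n\log n/\tau^2)=O(n^3\log n/k)$ preserves all their inner products within $\pm\tau$. Replace the vectors by their images, and set
$$\mathcal W=\mathrm{conv}\{w_J\},\qquad f(w,x)=\tfrac12\max\Big\{0,\ \max_{S,\ell}\langle u^\ell_{x,S},w\rangle-\tau\Big\}.$$
The domain has diameter at most $1$. The loss is convex and $1$-Lipschitz, with values in $[0,1]$. Moreover, $f(w_J,x)=0$ for $x\in J$, so $\min G=0$ on every data set.

With probability at least $1/2$, the public records are distinct. In that case we take $S=X_{\rm pub}$ and find that every $w\in\mathcal W$ satisfies
$$G_{\rm pub}(w)+kF(w)\ge\tfrac12\big(\sqrt k/224-2n\tau\big)\ge\sqrt k/1000.\tag{7}$$

Condition on such public data, and let $w$ be the output of any semi-DP algorithm. Replacing a private record $x_i$ by a fresh sample gives $\mathbb EF(w)\le e^\varepsilon\,\mathbb Ef(w,x_i)+\delta$. By (7),
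$$\mathbb EG(w)\ge e^{-1}\big(\sqrt k/1000-k\delta\big)\gtrsim\sqrt k.$$
Since $G\ge0$ always, $R\gtrsim\sqrt k$.

**Upper bound:** Proposition 2 gives $R\lesssim\sqrt k$ in every dimension. ∎
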